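# Robustness Limits of Cooperative Output Regulation for Discrete-Time Single-Input Time-Delay Agents under Local Linear Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much parameter uncertainty cooperative output regulation can tolerate. We consider $N$ discrete-time single-input single-output followers with a common nominal model and total delay $r$, under the standard solvability assumptions. Each follower feeds its weighted relative measurements to its own linear time-invariant controller of arbitrary order, and controller states are not exchanged. First, suppose that the largest modulus $\alpha$ of the follower and leader modes exceeds one. Up to factors polynomial in $r$, the best margin is $\alpha^{-r}$ on acyclic graphs, $\alpha^{-r(D+1)}$ on undirected trees of diameter $D$, and $\alpha^{-rN}$ on directed rings. Then, we show that no graph has an exponent above $N$, and that a diameter obstruction holds for all undirected graphs and for almost all weights on every digraph. Finally, if $\alpha=1$ and the followers have unit-circle poles of largest multiplicity $\nu$, the best margin on the unit-weight undirected path led from one end is $((r+1)N)^{-\nu}$ up to logarithmic factors.

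## I. INTRODUCTION

In cooperative robust output regulation, uncertain followers must track a leader and reject its disturbances using measurements relative to their neighbors. The distributed internal model approach [1], [2] reduces this task to nominal stabilization. Regulation then persists in some neighborhood $W$ of the nominal parameters, whose size is left unspecified. Yan and Huang [1] solved the problem for discrete-time agents with input and communication delays, for arbitrary positive edge weights, provided that no mode of the followers or the leader grows exponentially. Their result can be improved in two natural ways: by admitting growing modes, and by making $W$ large. This paper bounds how far both can be taken.

Several related limitations are known. For a single loop, the optimal gain margin is given by analytic interpolation [3]. For networks with identical controllers, the admissible instability is limited by the Laplacian spectrum [4], [5], fixed gains can fail as the network grows [6], and an unstable pole rules out a size-independent sensitivity bound in homogeneous strings [7]. Such limitations need not survive when controllers differ between agents [8]. For heterogeneous strings, [9] gives lower bounds on disturbance amplification. Recently, [10] gave sufficient conditions for discrete-time cooperative robust regulation with agent-dependent gains and absolute state measurements. As far as we know, the dependence of the best parametric margin on the delay and the graph, optimized over agent-dependent controllers of unrestricted order, has not been determined.

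Disturbance amplification does not answer this question. A directed chain of unstable agents amplifies disturbances exponentially along the chain, yet its margin can be independent of its length. We show that cycles, including undirected edges, turn this amplification into intolerance of constant real errors in the actuator gains.

Our results concern single-input single-output agents under *local laws*. These are linear time-invariant laws driven by the same weighted relative signals as the state feedback law of [1]. For $\alpha>1$, the best margin behaves as $\alpha^{-\chi r}$, up to factors polynomial in $r$, with the following exponents.

| Follower graph | Weights | Exponent $\chi$ |
|---|---|---|
| acyclic | all | $1$ |
| undirected tree of diameter $D$ | symmetric | $D+1$ |
| directed ring | all | $N$ |

Exponent $N$ is achievable on every graph, so the ring and the undirected path are worst cases. For symmetric weights, and for almost all weights on any digraph, no exponent below $D+1$ is achievable, where $D$ is half the round-trip diameter. Under the spectral assumptions of [1], and when the followers have a pole on the unit circle, we also find the best margin on a path up to logarithms.

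Technically, we start from the slit-domain argument of [3]. The main new step is a pair of inequalities, Lemmas 4.1 and 4.2, that bound the transmission between distant agents by quantities that gain errors can detect. The sources of other ideas are credited where they are used.

Section II states the problem. Section III reduces impossibility and design to questions about analytic functions. Section IV proves the main theorems, Section V gives examples, and Section VI concludes.

**Notation.** $\mathbb D$ is the open unit disc. Transfer functions are written in the backward shift $\zeta=1/z$. $\mathcal R$ is the ring of real rational functions without poles in $\bar{\mathbb D}$. $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ its supremum over $\mathbb D$. We write $X\lesssim Y$ if $X\le cY$ for a constant $c$ whose dependence is stated in context. For a square matrix $\Psi$,
$$\mu(\Psi)=\max\Big\{1,\ \max_{i,j}|\Psi_{ij}\Psi_{ji}|^{1/2}\Big\}.$$

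## II. PROBLEM FORMULATION AND PRELIMINARIES

### A. Graph

The digraph $\bar{\mathcal G}$ has leader node $0$ and follower nodes $1,\dots,N$. An edge from $j$ to $i$ has weight $a_{ij}>0$, and $a_{ij}=0$ if there is no such edge. There are no self-loops. Let $\mathcal G$ be the subgraph on the followers. Define $H\in\mathbb R^{N\times N}$ by $H_{ii}=\sum_{j=0}^Na_{ij}$ and $H_{ij}=-a_{ij}$ for $i\ne j$. We call $\mathcal G$ undirected if $H$ is symmetric.

Let $d(j,i)$ be the length of a shortest directed path from $j$ to $i$ in $\mathcal G$. Put
$$D=\max\big\{\tfrac12(d(i,j)+d(j,i)):\ d(i,j),\,d(j,i)<\infty\big\}.$$
Thus $D=0$ for an acyclic graph, and $D$ is the diameter of a connected undirected graph.

If every follower is reachable from node $0$, then $H$ is a nonsingular M-matrix. Its principal minors are then positive, $H^{-1}\ge0$ entrywise, and $(H^{-1})_{ij}>0$ exactly when $d(j,i)<\infty$ [11, Ch. 6]. We write $\kappa=\|H\|\|H^{-1}\|$.

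### B. Problem Formulation

The model is that of [1] with scalar $u_i$ and $y_i$:
$$
\begin{aligned}
x_i(t+1)&=(A+\delta_iA)x_i(t)+(B+\delta_iB)u_i(t-r_{con})+(E+\delta_iE)v(t),\\
y_i(t)&=(C+\delta_iC)x_i(t),\qquad e_i(t)=y_i(t)+Fv(t),\\
v(t+1)&=Sv(t).
\end{aligned}\tag{1}
$$
Here $x_i\in\mathbb R^n$ and $v\in\mathbb R^q$ with $q\ge1$. The constant real perturbations are collected in $w$, and $\|w\|$ is the largest of their spectral norms. Follower $i$ receives, with delay $r_{com}$, the signals
$$e_{vi}=\sum_jH_{ij}e_j,\qquad \eta_i=\sum_jH_{ij}x_j .$$
Put $r=r_{con}+r_{com}$ and $m=r+1$. Let $\alpha$ be the largest modulus of an eigenvalue of $A$ or $S$.

**Definition 2.1.** A *local law* assigns to each follower $i$ a real, causal, finite-dimensional linear time-invariant system with input $(e_{vi},\eta_i)(t-r_{com})$ and output $u_i(t)$. It is an *output feedback* local law if it does not use $\eta_i$.

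The controllers may differ, have any order, and be designed centrally from the nominal model, the graph and the delays. The state feedback law of [1] is a local law.

**Definition 2.2.** The *margin* $\rho$ of a law is the supremum of the numbers $\varrho\ge0$ such that, whenever $\|w\|<\varrho$, the closed loop is exponentially stable for $v=0$ and all $e_i(t)\to0$ for all initial conditions. The *best margin* $\rho^*$ is the supremum of $\rho$ over local laws.

The following assumptions hold throughout.

**Assumption 2.1.** $(A,B)$ is stabilizable and $(C,A)$ is detectable.

**Assumption 2.2.** Each eigenvalue $\lambda$ of $S$ satisfies $|\lambda|\ge1$ and $\det\begin{pmatrix}A-\lambda I&B\\C&0\end{pmatrix}\ne0$.

**Assumption 2.3.** Every follower is reachable from node $0$.

These are the hypotheses of [1] without the restriction $\alpha=1$. Define
$$a(\zeta)=\det(I-\zeta A),\qquad b(\zeta)=\zeta\,C\operatorname{adj}(I-\zeta A)B,\qquad g(\zeta)=\det(I-\zeta S).$$
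The nominal agent has transfer function $b/a$. By Assumptions 2.1 and 2.2, $b$ and $ag$ have no common zero in $\bar{\mathbb D}$.

## III. A GENERAL FRAMEWORK

Fix a local law with margin $\rho>0$, and set $w=0$ and $v=0$. Add a test signal $d_i$ at each plant input, so that agent $i$ is driven by $\tilde u_i(t)=u_i(t-r_{con})+d_i(t)$. Then
$$\eta_i=\zeta(I-\zeta A)^{-1}B\,(H\tilde u)_i,\qquad e_{vi}=C\eta_i .$$
Hence $\tilde u=d-LH\tilde u$, where $L=\operatorname{diag}(\ell_i)$ and each scalar rational function $\ell_i$ vanishes at $0$ to order at least $m$. Define
$$\Psi=(I+LH)^{-1},\qquad T=\Psi L=(I-\Psi)H^{-1}.\tag{2}$$
Both have entries in $\mathcal R$ by stability, and $\Psi(0)=I$.

**Lemma 3.1.** Let $\lambda$ be an eigenvalue of $A$ or $S$ with $|\lambda|>1$. Then:

(i) $T_{ij}$ vanishes at $0$ to order at least $m(d(j,i)+1)$.

(ii) $\Psi(1/\lambda)=0$ and $T(1/\lambda)=H^{-1}$.

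(iii) $\rho<\|B\|$, and $\mu(\Psi(\zeta))\le \dfrac{2\|B\|}{\rho\,(1-|\zeta|)}$ on $\mathbb D$.

*Proof:* (i) Near $0$, $T=\sum_{k\ge0}(-LH)^kL$. The $k$th term has order at least $m(k+1)$, and its $(i,j)$ entry is zero for $k<d(j,i)$.

(ii) Suppose $\xi^*A=\lambda\xi^*$ with $\xi\neq0$. Closed-loop stability forces $\xi^*B\ne0$. The transfer matrix from $d$ to $(\xi^*x_i)_i$ is $\zeta\xi^*B(1-\lambda\zeta)^{-1}\Psi$. It is stable, so $\Psi(1/\lambda)=0$.

Suppose next that $\lambda$ is an eigenvalue of $S$ only. By linearity we may use a complex trajectory $v(t)=\lambda^tv_0$. Take $\delta_jE=Bf^T$, with $f$ small and real and $f^Tv_0\ne0$. Regulation holds with and without this perturbation. So the response of the stable system $(b/a)\Psi$ to $d_j(t)=\lambda^tf^Tv_0$ tends to zero. Since $b(1/\lambda)\ne0$, column $j$ of $\Psi(1/\lambda)$ vanishes.

(iii) Put $\varepsilon=\min\{1,\rho/\|B\|\}$ and $R=I-\Psi$. Multiply the input matrix of agent $i$ by $1+\theta_i$, where $\theta_i$ is real and $|\theta_i|<\varepsilon$. With $\Delta=\operatorname{diag}(\theta_i)$, the matrix $\Psi_\Delta=(I+(I+\Delta)LH)^{-1}$ is stable. So is
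$$(I+\Delta R)^{-1}=(I+LH)\Psi_\Delta=\Psi_\Delta+(I+\Delta)^{-1}(I-\Psi_\Delta).$$
Thus $\det(I+\Delta R)$ has no zero in $\mathbb D$. Take one or two nonzero $\theta$'s. It follows that the functions
$$R_{ii},\qquad R_{jj}-\frac{\theta R_{ij}R_{ji}}{1+\theta R_{ii}}\quad(i\ne j,\ -\varepsilon<\theta<\varepsilon)\tag{3}$$
are holomorphic and omit all real values of modulus greater than $1/\varepsilon$. They vanish at $0$, so by the open mapping theorem they also omit $\pm1/\varepsilon$. Since $R_{ii}(1/\lambda)=1$, we get $\varepsilon<1$, and hence $\varepsilon=\rho/\|B\|$.

The map $\omega\mapsto2\omega/(1+\omega^2)$ takes $\mathbb D$ conformally onto the plane slit along $(-\infty,-1]\cup[1,\infty)$. By the Schwarz lemma, each function in (3) has modulus at most
$$\frac{2|\zeta|}{\varepsilon(1-|\zeta|^2)}\le U:=\frac1{\varepsilon(1-|\zeta|)}.$$
Therefore $|R_{ij}R_{ji}|\le2U(|\theta|^{-1}+U)$ for $i\ne j$. Letting $\theta\to\varepsilon$ gives $|\Psi_{ij}\Psi_{ji}|\le4U^2$. Also $|\Psi_{ii}|\le1+U\le2U$. $\Box$

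When $\lambda$ is an eigenvalue of $A$, this proof does not use Assumptions 2.1 and 2.2. The next lemma gives all our impossibility results.

**Lemma 3.2.** Let $\lambda$ be as in Lemma 3.1. Let $f$ be holomorphic on $\mathbb D$, vanish at $0$ to order at least $k\ge1$, and satisfy $f(1/\lambda)\ne0$. If $|f|\le K\mu(\Psi)^p$ on $\mathbb D$ with $p\in\{1,2\}$, then
$$\rho\le6\|B\|(k+1)\Big(\frac K{|f(1/\lambda)|}\Big)^{1/p}|\lambda|^{-k/p}.$$

*Proof:* Let $x=k/(k+1)$, so $x^{-k}<3$. If $1/|\lambda|\le x$, apply the maximum principle to $f/\zeta^k$ on $|\zeta|\le x$. With Lemma 3.1(iii), this gives
$$|f(1/\lambda)|\le3|\lambda|^{-k}K\big(2\|B\|(k+1)/\rho\big)^p,$$
which implies the claim. Otherwise $|\lambda|^k<3$. Also $|f(1/\lambda)|\le K$, because $\Psi(1/\lambda)=0$. The claimed bound then exceeds $\|B\|>\rho$. $\Box$

For design, we substitute a single-agent function $\tau$ into a polynomial matrix that depends only on the network.

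**Lemma 3.3.** Let $k\ge1$ and $h\ge0$ be integers with $kh\ge r$. Let $\tau$ satisfy
$$\tau/(\zeta^hb)\in\mathcal R,\qquad (1-\tau)/(ag)\in\mathcal R.\tag{4}$$
Let $p_i(s),n_i(s)$ be real polynomials with $p_i(0)=1$, $p_i(1)=0$ and $s^k\mid n_i$. Put
$$M(s)=\operatorname{diag}(p_i(s))+\operatorname{diag}(n_i(s))H,\tag{5}$$
and suppose $\det M(\tau(\zeta))\ne0$ on $\bar{\mathbb D}$. Then there is an output feedback local law with $\Psi=M(\tau)^{-1}\operatorname{diag}(p_i(\tau))$ and
$$\rho\gtrsim\big(1+\|\Psi/a\|_\infty+\|(I-\Psi)/b\|_\infty\big)^{-1}.$$
The constant depends only on $(A,B,C)$.

*Proof:* The functions $n_i(\tau)/(\zeta^rb)$ and $p_i(\tau)/a$ lie in $\mathcal R$. Multiply them by a common denominator $\pi$, with $\pi(0)=1$ and no zeros in $\bar{\mathbb D}$, to obtain polynomials $U_i$ and $V_i$. Since $\tau(0)=0$, we have $V_i(0)=1$. So
$$V_i(\zeta)u_i(t)=-U_i(\zeta)e_{vi}(t-r_{com})\tag{6}$$
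is a causal law, which we realize in companion form. It has $\ell_i=n_i(\tau)/p_i(\tau)$, and hence the stated $\Psi$. Both $\Psi/a$ and $(I-\Psi)/b$ are stable.

Let $\bar a_i,\bar b_i$ be the polynomials $a,b$ of the perturbed agent $i$, and let $A_c$ be the closed-loop matrix. Then
$$
\begin{aligned}
\det(I-\zeta A_c)&=\det\big(\operatorname{diag}(\bar a_iV_i)+\zeta^r\operatorname{diag}(\bar b_iU_i)H\big)\\
&=\pi^N\det M(\tau)\,\det\Big(I+\operatorname{diag}(\bar a_i-a)\frac\Psi a+\operatorname{diag}(\bar b_i-b)\frac{I-\Psi}b\Big).
\end{aligned}\tag{7}
$$
For $\|w\|\le1$, we have $\|\bar a_i-a\|_\infty+\|\bar b_i-b\|_\infty\lesssim\|w\|$. So (7) has no zero in $\bar{\mathbb D}$ when $\|w\|$ is below the stated bound.

For such $w$, every trajectory approaches a steady state that is linear in $v(t)$, because $A_c$ and $S$ have disjoint spectra. By the Cayley–Hamilton theorem, $g(\zeta)$ annihilates this steady state. Since $g\mid V_i$, (6) shows that $U_i(\zeta)$ annihilates the steady state of $e_{vi}$.

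At a zero of $g$ we have $\tau=1$, so $\det M(1)=\det H\prod_in_i(1)\ne0$. Hence $U_i$ and $g$ are coprime, and the steady state of $e_{vi}$ is zero. As $H$ is invertible, $e(t)\to0$. $\Box$

## IV. MAIN RESULT

By Lemma 3.1, long distances force $T$ to be large, while a large margin forces $\mu(\Psi)$ to be small. The next two lemmas connect these facts. In both, $L$ is an arbitrary invertible complex diagonal matrix with $I+LH$ invertible, and $\Psi,T$ are given by (2). The constants do not depend on $L$, so they cover controllers whose gains differ by arbitrarily large factors.

**Lemma 4.1.** If $H$ is symmetric, then $\|T\|\le12N\kappa^2\|H^{-1}\|\,\mu(\Psi)$.

*Proof:* Write $\mu=\mu(\Psi)$ and $K=2\|H^{-1}\|$. The matrix $T=(L^{-1}+H)^{-1}$ is symmetric, so
$$T_{ij}^2=\ell_i\ell_j\Psi_{ij}\Psi_{ji}.$$
Let $Q=\{i:|\ell_i|\le K\}$ and let $P$ be its complement. Then $\|T_{QQ}\|\le NK\mu$.

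Put $Y=L_P^{-1}+H_{PP}$ and $X=Y^{-1}H_{PQ}$. The least eigenvalue of $H_{PP}$ is at least $2/K$, and $\|L_P^{-1}\|\le1/K$. Thus $\|Y^{-1}\|\le K$ and $\|X\|\le2\kappa$. The $P$ rows of $(L^{-1}+H)T=I$, together with symmetry, give
$$T=\begin{pmatrix}Y^{-1}&0\\0&0\end{pmatrix}+\begin{pmatrix}-X\\I\end{pmatrix}T_{QQ}\begin{pmatrix}-X^T&I\end{pmatrix}.$$
So $\|T\|\le K+(1+4\kappa^2)NK\mu\le6NK\kappa^2\mu$. $\Box$

For digraphs, genericity replaces symmetry. The next lemma is in the spirit of Teissier's idealistic Bertini theorem [12], but we prove it directly.

**Lemma 4.2.** Fix $\bar{\mathcal G}$. For Lebesgue-almost all positive weights, there is a constant $K_H$ such that $|T_{ij}T_{ji}|\le K_H\,\mu(\Psi)^2$ for all $i,j$ and $L$.

*Proof:* Replacing $H$ by $XHX^{-1}$, with $X$ positive diagonal, changes neither side. We first show that, for almost all weights, some $X$ makes the nonzero entries of $XHX^{-1}$ algebraically independent over $\mathbb Q$.

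Let $H'$ be any nonsingular M-matrix with the sign pattern of $H$. Let $\iota$ be the indicator vector of the followers that have an edge from the leader. By Assumption 2.3, $X=\operatorname{diag}(H'^{-1}\iota)$ is positive. The matrix $X^{-1}H'X$ has row sums $X^{-1}\iota$, so it comes from a weighting of $\bar{\mathcal G}$.

The rational map from weights and $X$ to the nonzero entries of $XHX^{-1}$ therefore has an open set in its image. So every nonzero polynomial over $\mathbb Q$ in these entries vanishes only on a null set of pairs (weights, $X$). There are countably many such polynomials, and Fubini's theorem gives the claim.

We may now assume that the nonzero entries of $H$ are algebraically independent. Extend them to a transcendence basis of $\mathbb C$ over $\mathbb Q$. In characteristic zero, derivations extend to algebraic extensions [13, Ch. VIII]. Hence there are derivations $\partial_i$ of the field $\mathbb C$ with $\partial_iH=J_i$, where $J_i$ has a single entry $1$ at $(i,i)$.

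Suppose that $|T_{ij}T_{ji}|/\mu(\Psi)^2$ is unbounded for some $i,j$. An unbounded semialgebraic function tends to infinity along a semialgebraic curve, and such a curve has a convergent Puiseux expansion [14]. After reparametrization, there are nonzero Laurent series $\ell_k(s)$ along which the ratio tends to infinity as $s\downarrow0$. Let $\mu(\Psi)$ have exact order $s^{-\omega}$ on this curve, with $\omega\ge0$. Writing $\operatorname{ord}$ for the order in $s$, we have
$$\operatorname{ord}(\Psi_{kl}\Psi_{lk})\ge-2\omega\ \text{ for all }k,l,\qquad \operatorname{ord}(T_{ij}T_{ji})<-2\omega.\tag{8}$$

Let the derivations act on the coefficients of Laurent series. They never lower the order, so $\theta_{jk}=\partial_j\ell_k/\ell_k$ has nonnegative order. Since $T=(L^{-1}+H)^{-1}$ and $\Psi=TL^{-1}$,
$$\partial_jT=-TJ_jT+\Psi\operatorname{diag}(\theta_{j1},\dots,\theta_{jN})\,T.$$
This yields the three identities
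$$
\begin{aligned}
T_{jj}&=\sum_k\theta_{jk}\Psi_{kk}-\frac{\partial_j\det T}{\det T},\\
T_{kj}\Psi_{jk}&=\sum_l\theta_{jl}\Psi_{kl}\Psi_{lk}-\theta_{jk}\Psi_{kk}-\partial_j\Psi_{kk},\\
T_{ji}T_{ij}&=\sum_k\theta_{ik}\Psi_{jk}T_{kj}-\partial_iT_{jj}.
\end{aligned}
$$
The first gives $\operatorname{ord}T_{jj}\ge-\omega$. The second gives $\operatorname{ord}(T_{kj}\Psi_{jk})\ge-2\omega$. The third then gives $\operatorname{ord}(T_{ij}T_{ji})\ge-2\omega$, contradicting (8). $\Box$

**Theorem 4.1.** Under Assumptions 2.1–2.3, let $\alpha>1$ and $r\ge0$.

(i) If $\mathcal G$ is undirected, $d(j,i)<\infty$ and $k=m(d(j,i)+1)$, then
$$\rho^*\le72\|B\|\,N\kappa^2\,\frac{\|H^{-1}\|}{(H^{-1})_{ij}}\,(k+1)\,\alpha^{-k}.\tag{9}$$
In particular, one may take $k=m(D+1)$.

(ii) For every $\bar{\mathcal G}$ and almost all weights, $\rho^*\lesssim m\,\alpha^{-m(D+1)}$, with a constant depending only on $H$ and $B$. If $\mathcal G$ is acyclic, this holds for all weights.

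(iii) Let $\mathcal G$ be the directed ring $1\to2\to\dots\to N\to1$, with $N\ge2$ and any weights. Put $c=\prod_i|H_{i,i-1}|/H_{ii}$, with indices modulo $N$. Then
$$\rho^*\le18\|B\|\,c^{-1}N(mN+1)\,\alpha^{-mN}.\tag{10}$$

*Proof:* Fix a local law with $\rho>0$ and an eigenvalue $\lambda$ of modulus $\alpha$. Since $T(1/\lambda)$ is invertible, no $\ell_i$ is identically zero. So Lemmas 4.1 and 4.2 apply at all but finitely many $\zeta$, and their inequalities extend to $\mathbb D$ by continuity.

(i) Apply Lemma 3.2 to $f=T_{ij}$ with $p=1$, using Lemmas 3.1 and 4.1.

(ii) Choose $i,j$ attaining $D$ and put $f=T_{ij}T_{ji}$. It vanishes to order at least $2m(D+1)$, and $f(1/\lambda)=(H^{-1})_{ij}(H^{-1})_{ji}>0$. Apply Lemma 4.2, and Lemma 3.2 with $p=2$. If $D=0$, use $f=1-\Psi_{11}$ instead, with $k=m$, $K=2$ and $p=1$.

(iii) Since $\det H=(1-c)\prod_iH_{ii}>0$, we have $0<c<1$. Put $t_i=H_{ii}\ell_i$. Expansion of the determinant and cofactors gives
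$$\det(I+LH)=\prod_i(1+t_i)-c\prod_it_i,\qquad \Psi_{ii}=\frac{\prod_{j\ne i}(1+t_j)}{\det(I+LH)}.$$
The function $f=\Psi_{11}+H_{11}T_{11}$ is holomorphic on $\mathbb D$ and equals $\prod_i(1+t_i)/\det(I+LH)$. So $f-1$ vanishes at $0$ to order at least $mN$. At $1/\lambda$, it equals $H_{11}(H^{-1})_{11}-1=c/(1-c)$. Moreover,
$$f\cdot\Big(1-c\prod_i(1-\Psi_{ii}/f)\Big)=1.\tag{11}$$

Suppose $|f|>2N\mu(\Psi)/(1-c)$ at some point. There,
$$c\prod_i|1-\Psi_{ii}/f|\le c\exp\big(\tfrac{1-c}2\big)\le\sqrt c\le\tfrac{1+c}2 .$$
Then (11) gives $|f|\le2/(1-c)$, a contradiction. Hence $|f-1|\le3N\mu(\Psi)/(1-c)$ on $\mathbb D$. Apply Lemma 3.2 to $f-1$. $\Box$

We now construct matching laws. Part (i) of the next lemma is a real, second-order substitute for Friedland's complex multiplicative inverse eigenvalue theorem [15]. Its proof uses topological degree, a familiar tool in real pole placement [16]. A factorization related to part (ii) appears for strings in [8, Lemma 1].

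**Lemma 4.3.** There are real polynomials with $p_i(0)=1$, $p_i(1)=0$ and $s^2\mid n_i$ such that the matrix (5) has $\det M\equiv1$, and $\Theta=M^{-1}\operatorname{diag}(n_i)$ has degree at most

(i) $2N$, for every $H$;

(ii) $2(D+1)$, if $\mathcal G$ is an undirected tree.

*Proof:* (i) Take $p_i=(1-s)(1+\beta_is)$ and $n_i=\gamma_is^2$. The adjugate of $M$ has degree at most $2N-2$, so it suffices to achieve $\det M\equiv1$.

For $t\in[0,1]$, replace $H$ by $H_t=(1-t)I+tH$, whose principal minors are positive. Let $\Phi_t:\mathbb R^{2N}\to\mathbb R^{2N}$ send $(\beta,\gamma)$ to the coefficients of $s,\dots,s^{2N}$ in $\det M$. The constant coefficient is $1$.

This homotopy is proper. Otherwise, take a sequence with $(\beta,\gamma)\to\infty$ and $\Phi_t(\beta,\gamma)$ bounded. Divide row $i$ of $M$ by the norm of $(1,\beta_i,\gamma_i)$ and pass to a limit. We obtain unit vectors $(\omega_i,\beta_i,\gamma_i)$ and some $t$ with
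$$\det\big((1-s)\operatorname{diag}(\omega_i+\beta_is)+s^2\operatorname{diag}(\gamma_i)H_t\big)\equiv0.$$
Each row with $\gamma_i=0$ splits off a nonzero polynomial factor. At $s=1$, the remaining determinant is a principal minor of $H_t$ times a product of nonzero $\gamma_i$. This is a contradiction.

For $t=0$, $\det M$ is the product of $N$ arbitrary real polynomials of degree at most two with constant term $1$. The polynomial $\prod_{j=1}^N(1+js^2)$ has exactly $N!$ preimages. They are regular points because the factors are coprime. They differ by permutations of the pairs $(\beta_i,\gamma_i)$, which preserve both $\Phi_0$ and orientation.

So $\Phi_0$ has Brouwer degree $\pm N!$, and so does $\Phi_1$. A proper map of nonzero degree is onto. In particular, $\Phi_1$ has a zero.

(ii) Root the tree at its center, which is one node if $D$ is even and one edge if $D$ is odd. Gaussian elimination from the leaves gives
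$$H=(I+Z)^T\operatorname{diag}\big(\Lambda_0,(\pi_i)_i\big)(I+Z).$$
Here $\Lambda_0$ is the positive definite central block, and $\pi_i>0$ is the pivot of the noncentral node $i$. The only nonzero entries of $Z$ are $Z_{ij}=H_{ij}/\pi_i$, where $j$ is the parent of $i$. Define
$$Y(s)=(I+s^2Z)^T\operatorname{diag}\big(\Lambda(s),(\pi_i/s^2)_i\big)(I+s^2Z),$$
with $\Lambda(s)$ chosen as follows.

If $D$ is even, take $\Lambda(s)=\Lambda_0/s^2$. If $D$ is odd, let $\gamma$ be the off-diagonal entry of $\Lambda_0$. Factor $\gamma^2s^4+\det\Lambda_0=f_1f_2$ into real quadratics, scaled so that $f_1(1)=(\Lambda_0)_{11}$. Then $f_2(1)=(\Lambda_0)_{22}$. Take
$$\Lambda(s)=\begin{pmatrix}f_1/s^2&\gamma\\\gamma&f_2/s^2\end{pmatrix},\qquad \det\Lambda(s)=s^{-4}\det\Lambda_0.$$
Thus $\Lambda^{-1}$ is a polynomial matrix of degree $2$ for even $D$, and of degree at most $4$ for odd $D$.

The matrix $Y-H$ is diagonal. Its diagonal entries are Laurent polynomials that vanish at $1$ and have a pole of order exactly two at $0$. Put $n_i=c_is^2$ and $p_i=n_i(Y_{ii}-H_{ii})$, with $c_i$ chosen so that $p_i(0)=1$. Then $M=\operatorname{diag}(n_i)Y$ has constant determinant, equal to $\det M(0)=1$, and $\Theta=Y^{-1}$.

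Finally, $Z^j=0$ for $j>\lfloor D/2\rfloor$. So $\deg\Theta\le4\lfloor D/2\rfloor+\deg\Lambda^{-1}\le2(D+1)$. $\Box$

**Theorem 4.2.** Under Assumptions 2.1–2.3, for every $r\ge0$ there is an output feedback local law with
$$\rho\gtrsim m^{-4(n+q)\chi}\,\alpha^{-m\chi}.\tag{12}$$
One may take $\chi=N$ for every graph, $\chi=D+1$ for undirected trees, and $\chi=1$ for acyclic graphs. The constant is independent of $r$. For acyclic graphs, it is also independent of $N$ and $H$.

Consequently, if $\alpha>1$, then as $r\to\infty$,
$$\log\rho^*=-\chi\,r\log\alpha+O(\log r),$$
with $\chi=1$ on acyclic graphs, $\chi=D+1$ on undirected trees, and $\chi=N$ on directed rings.

*Proof:* For the first two cases, use Lemma 3.3 with $k=2$, $h=\lceil r/2\rceil$ and the polynomials of Lemma 4.3. Take $\tau$ and $\Gamma$ from Lemma A.1 in the Appendix. Then $\Psi=I-\Theta(\tau)H$.

The polynomial matrices $I-\Theta H$ and $\Theta H$ have degree at most $2\chi$. They are divisible by $1-s$ and $s$, respectively. Hence
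$$\|\Psi/a\|_\infty+\|(I-\Psi)/b\|_\infty\lesssim\Gamma^{2\chi}.$$
Since $h+1\le m$ and $2h\le m$, this gives (12).

For an acyclic graph, take $k=1$, $h=r$, $p_i=1-s$ and $n_i=s/H_{ii}$. In a suitable ordering, $M$ is triangular with unit diagonal, and $\Psi$ is triangular with diagonal entries $1-\tau$. The last determinant in (7) involves only these entries. So the proof of Lemma 3.3 gives $\rho\gtrsim1/\Gamma$, uniformly in the graph.

The last assertion follows by comparison with Theorem 4.1. $\Box$

We now return to the spectral assumptions of [1]. By the *unit path* we mean the undirected path $1,\dots,N$, with the leader linked only to follower $1$ and all weights equal to $1$. It has $(H^{-1})_{ij}=\min\{i,j\}$, so $\|H^{-1}\|\le N^2$ and $\kappa\le4N^2$. For $\alpha>1$, (9) gives
$$\rho^*\lesssim\|B\|(mN)^8\alpha^{-mN},\tag{13}$$
with an absolute constant.

**Theorem 4.3.** Under Assumptions 2.1–2.3, suppose that $\alpha=1$ and that $A$ has eigenvalues on the unit circle. Let $\nu$ be their largest algebraic multiplicity. On every undirected graph, some output feedback local law has $\rho\gtrsim(m\sqrt\kappa)^{-\nu}$. On the unit path with $N\ge2$,
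$$\frac1{(mN)^\nu}\ \lesssim\ \rho^*\ \lesssim\ \Big(\frac{\log(mN)}{mN}\Big)^{\nu}.$$
All constants depend only on $(A,B,C,S)$.

*Proof:* For the design, we use the polynomial of Polyak's heavy-ball method [17]. Put $\gamma=1/(2\sqrt\kappa)$ and $\beta=1-\gamma$. In Lemma 3.3, take $k=1$, $h=r$, the function $\tau$ of Lemma A.2, and
$$p_i=(1-s)(1-\beta^2s),\qquad n_i=s/\|H\|.$$
Diagonalize $H$ orthogonally. An eigenvalue $l\in[4\gamma^2,1]$ of $H/\|H\|$ gives the following eigenvalue of $M(s)$:
$$Q(s)=(1-s)(1-\beta^2s)+ls=(e^{\mathrm i\theta}-\beta s)(e^{-\mathrm i\theta}-\beta s),$$
where $4\beta\sin^2(\theta/2)=l-\gamma^2$. Here $\gamma\le\theta\le\pi/2$ and $l\le2\theta^2$.

Let $|s|\le1+\gamma/2$. Both factors of $Q$ have modulus at least $\gamma/2$, and the larger modulus $G$ satisfies $G\ge\sin\theta\ge\theta/2$. Therefore
$$|Q|\ge\gamma G/2,\qquad |1-\beta^2s|\le\gamma+\theta+G\le5G,\qquad l\le7G.$$
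So $M(\tau)$ is invertible on $\bar{\mathbb D}$, with $\|\Psi\|\le10|1-\tau|/\gamma$ and $\|I-\Psi\|\le14|\tau|/\gamma$. Lemmas 3.3 and A.2 give $\rho\gtrsim(\gamma/m)^\nu$. This proves both lower bounds.

For the upper bound, take a local law with margin $\rho>0$ on the unit path. We have $\rho\le\|B\|$, since $\delta_iB=-B$ destroys stability. Let $\lambda$ be a unit-circle eigenvalue of $A$ of multiplicity $\nu$. Since $(A,B)$ is stabilizable with one input, $\lambda$ has a single Jordan chain $\xi_1,\dots,\xi_\nu$. For $\sigma>0$, the vector $\xi=\sum_j(\sigma\lambda)^{j-1}\xi_j$ satisfies
$$(A-(1+\sigma)\lambda I)\xi=-(\sigma\lambda)^\nu\xi_\nu.$$
If $\lambda$ is real, take the chain real. Otherwise, $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ are uniformly independent for small $\sigma$. In both cases there is a real $A'$ with eigenvalue $(1+\sigma)\lambda$ and $\|A'-A\|\lesssim\sigma^\nu$.

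Choose $\sigma=c\rho^{1/\nu}\le1$, with $c$ a small constant, so that $\|A'-A\|\le\rho/2$. With $A'$ as the common nominal matrix, the same law has margin at least $\rho/2$. By the observation after Lemma 3.1, (13) applies and gives
$$\sigma^\nu\lesssim(mN)^8\exp(-\sigma mN/2).$$
Either $\sigma\le1/(mN)$, or $\exp(\sigma mN/2)\lesssim(mN)^{8+\nu}$. In both cases, $\sigma\lesssim\log(mN)/(mN)$. $\Box$

**Remark 4.1.** The output feedback law of [1] exchanges observer states without delay, so it is not local. It obeys a weaker bound. Its update and output matrices are affine in $H$. Hence $T=(I-\Psi)H^{-1}$ is $\zeta^m$ times a series whose coefficient of $\zeta^l$ is a polynomial of degree at most $l$ in $H$. So $T_{ij}$ vanishes to order at least $m+d(j,i)$.

For symmetric $H$, the matrix $\Psi$ is symmetric, and $\|T\|\le2N\|H^{-1}\|\mu(\Psi)$. Lemma 3.1(ii)–(iii) and Lemma 3.2 do not need $L$ to be diagonal. Thus, for $\alpha>1$, the margin of that law satisfies (9) with $k=m+d(j,i)$.

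**Remark 4.2.** The weights are given data here, as in the theorems of [1]. If followers measure each neighbor separately, they may discard edges and keep a directed spanning tree. By Theorems 4.1 and 4.2, this lowers the exponent from $N$ to $1$ on a path or ring.

## V. EXAMPLE

*(1) One additional edge.* Let $A=2$, $B=C=S=1$ and $r=0$. On the unit-weight chain $0\to1\to\dots\to N$, use
$$u_i(t)=u_i(t-1)-3e_{vi}(t)+2e_{vi}(t-1).$$
The characteristic polynomial of the perturbed agent $i$ is
$$1-\delta_iA\,\zeta(1-\zeta)+(\delta_iB+\delta_iC+\delta_iB\,\delta_iC)(3\zeta-2\zeta^2).$$
For $\|w\|<1/13$, it differs from $1$ by less than $161/169$ on $\bar{\mathbb D}$. So the margin is at least $1/13$ for every $N$.

Now add the unit-weight edge $N\to1$. Then $c=1/2$ in (10), and every local law has
$$\rho\le36N(N+1)2^{-N}.$$
For $N=40$, this is below $6\times10^{-8}$. Remark 4.1 of [1] suggests dropping the spectral assumptions when there are no delays. This example shows that doing so can leave only an exponentially small $W$.

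*(2) The agent of [1].* The example in [1] uses a double integrator and a sinusoidal leader, so $\alpha=1$ and $\nu=2$. On acyclic graphs, such as the one used there, this agent admits a margin independent of $N$. On the unit path, its best margin is $(mN)^{-2}$, up to a factor of order $\log^2(mN)$.

*(3) Small diameter does not guarantee robustness.* Let $\alpha>1$ and $N\ge4$. Let $\mathcal G$ be the undirected path $1,\dots,N-1$, together with a node $N$ adjacent to all others. Then $D=2$.

The submatrix of $L^{-1}+H$ with rows $2,\dots,N-1$ and columns $1,\dots,N-2$ is triangular, with constant nonzero diagonal. By Jacobi's identity for complementary minors, $\det T$ is a nonzero constant times a $2\times2$ minor of $T$. Lemma 4.1 therefore gives $|\det T|\lesssim\mu(\Psi)^2$, with a constant depending only on $H$.

Also, $\det T$ vanishes at $0$ to order at least $mN$, and equals $1/\det H$ at $1/\lambda$. Lemma 3.2 yields $\rho^*\lesssim m\,\alpha^{-mN/2}$. So the exponent $D+1$ is not achievable on this graph when $N\ge7$.

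## VI. CONCLUSION

For single-input single-output agents under local linear laws, we have bounded the size of the neighborhood in which cooperative output regulation can hold. With growing modes, the optimal delay exponent is exact for acyclic graphs, undirected trees and directed rings, and its worst value over all graphs is $N$. With unit-circle follower poles and no growing modes, the best margin on the unit path is determined up to logarithms.

The exact exponent of a general graph remains open. Our impossibility results do not cover multi-input agents, absolute measurements, arbitrary exchange of controller states, or nonlinear and time-varying laws.

## APPENDIX

The constants in this appendix depend only on $(A,B,C,S)$.

**Lemma A.1.** For every $h\ge0$, some $\tau$ satisfies (4) and
$$\|\tau\|_\infty+\|\tau/b\|_\infty+\|(1-\tau)/a\|_\infty\lesssim\Gamma:=(h+1)^{2(n+q)}\alpha^h.$$

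*Proof:* Let $\phi$ be the monic polynomial formed from the zeros of $ag$ in $\bar{\mathbb D}$, with multiplicity. These zeros have modulus at least $1/\alpha$, and $b$ does not vanish at them. Let $\psi$ be the Hermite interpolant of $\zeta^{-h}/b$ at these zeros. It is a real polynomial of degree less than $n+q$, with coefficients $O((h+1)^{n+q}\alpha^h)$.

Then $\tau=\zeta^hb\psi$ satisfies (4) and the first two bounds. On $|\zeta|=1+1/(h+1)$, we have $|\zeta^h|<3$ and $|\phi|\ge(h+1)^{-(n+q)}$. The maximum principle gives $\|(1-\tau)/\phi\|_\infty\lesssim\Gamma$. Finally, $\phi/a$ is a fixed element of $\mathcal R$. $\Box$

**Lemma A.2.** Under the hypotheses of Theorem 4.3, for each $\gamma\in(0,1/2]$, some $\tau$ satisfies (4) with $h=r$ and
$$\|\tau\|_\infty\le1+\gamma/2,\qquad \|\tau/b\|_\infty\lesssim1,\qquad \|(1-\tau)/a\|_\infty\lesssim m(m/\gamma)^{\nu-1}.$$

*Proof:* Let $\zeta_j$ be the distinct zeros of $ag$ in $\bar{\mathbb D}$, with multiplicities $k_j$. They lie on the unit circle. Put $\delta(\zeta)=\min_j|\zeta-\zeta_j|$, and define the real rational function
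$$\ell=\frac{c_0}m\sum_j\frac{\zeta^rb(\zeta)}{\zeta_j^rb(\zeta_j)}\,\frac1{1-\zeta/\zeta_j}.$$
The derivative of $\zeta^rb$ is $O(m)$ on $\bar{\mathbb D}$. Hence, uniformly on $\bar{\mathbb D}$,
$$\ell=\frac{c_0}m\sum_j\frac1{1-\zeta/\zeta_j}+O(c_0).$$
Each term of the last sum has positive real part. Fix $c_0>0$ so small that $\operatorname{Re}\ell\ge-1/2$. Then $\tau_0=\ell/(1+\ell)$ lies in $\mathcal R$, and $|\tau_0|\le1$. Also $|1+\ell|\ge\max\{1/2,\ c_0/(m\delta)-O(1)\}$, so $|1-\tau_0|\lesssim m\delta$.

Next put $\sigma=c_1\gamma/m$ and
$$\Pi=\prod_j\Big(\frac{1-\zeta/\zeta_j}{1+\sigma-\zeta/\zeta_j}\Big)^{k_j-1},\qquad \xi=(\Pi-1)(1-\tau_0).$$
Each fraction has modulus at most $1$ and differs from $1$ by at most $\sigma/\delta$. So $|\xi|\lesssim m\sigma$. Fix $c_1\in(0,1]$ so small that $|\xi|\le\gamma/4$, and set
$$\tau=\frac{\tau_0}{1+\xi},\qquad\text{so that}\qquad 1-\tau=\frac{\Pi\,(1-\tau_0)}{1+\xi}.$$
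Then $|\tau|\le1+\gamma/2$, and $1-\tau$ vanishes to order at least $k_j$ at $\zeta_j$. Since $|\ell/(\zeta^rb)|\lesssim1/(m\delta)$ and $\tau_0=\ell(1-\tau_0)$, we have $|\tau/(\zeta^rb)|\lesssim1$. This proves (4) and the first two bounds.

For the third, let $\zeta_j$ be nearest to $\zeta$, and let $\nu_j\le\min\{k_j,\nu\}$ be its multiplicity in $a$. Then $|a|\gtrsim\delta^{\nu_j}$. If $\nu_j=0$, the ratio $(1-\tau)/a$ is $O(1)$. Otherwise $|\Pi|\le(\delta/\sigma)^{\nu_j-1}$, so $|(1-\tau)/a|\lesssim m\sigma^{1-\nu}$. $\Box$
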